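# A Short Proof of the Phase Transition for Image Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Yang and Jiang (2026) determined the almost sure limits of the leading eigenvalues of the image covariance matrix when the image rows come from several spiked populations and are correlated within each population. We give a short proof of their phase transition theorem that quotes no limit theorem for random matrices. The data are first replaced by Gaussian data, one cyclic diagonal at a time. A Gaussian comparison inequality then bounds the bulk, and a matrix of fixed size counts the outliers. The proof needs neither separation between the outliers nor a fourth-moment bound.

*Key words and phrases:* Gaussian comparison, image covariance matrix, Lindeberg method, spiked model.

## 1. Introduction

Two-dimensional principal component analysis retains the leading eigenvectors of an image covariance matrix $\mathbf G$. Deciding how many to retain requires knowing which eigenvalues leave the noise spectrum. For vector observations this is the phase transition of Baik, Ben Arous and Péché (2005), extended to general baselines by Bai and Yao (2012). Liu, Yang and Jiang (2026, Theorem 3), hereafter LYJ, established the transition for images with dependent, heterogeneous rows. Their theorem is the subject of this paper.

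The main difficulty is to show that the noise alone produces no outlier. One approach uses local laws, as in Ding and Yang (2021) and Wang and Qin (2026). LYJ take their bulk edge from Ding and Yang; their proof is in a supplement, which we have not examined. A second approach combines the universality theorem of Brailovskaya and van Handel (2024) with the free probability estimates of Bandeira et al. (2024). Both approaches give much more than first-order limits, and both rest on long proofs.

Two recent papers shorten parts of the second approach and are the closest to ours. Tropp (2026) compares the largest eigenvalue of an independent sum with its Gaussian counterpart, applying Lindeberg's method to the trace exponential with the help of Stahl's theorem. His bounds are one-sided, although he remarks that a two-sided version for the norm is possible. Collins and Yamagishi (2026) obtain sharp upper edge bounds for matrix-valued GUE sums from the Sudakov–Fernique inequality. The phase transition requires bounds from both sides on each leading eigenvalue, counted with multiplicity.

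Our contributions are the following.

1. We compare every leading eigenvalue with its Gaussian counterpart, from both sides and almost surely. Replacing whole cyclic diagonals makes an elementary second-order expansion sufficient.
2. We locate the Gaussian edge directly. The upper bound takes the Sudakov–Fernique and Cauchy–Schwarz inequalities. The lower bound uses the positivity of the coefficients of a power series.
3. We obtain the theorem of LYJ without their separation condition, their fourth-moment bound or their Assumption 4.

Several of the devices are borrowed. Lindeberg's method for random matrices goes back to Chatterjee (2006), and bounding mixed traces by complex interpolation is an idea used by Brailovskaya and van Handel (2024). The comparison process is of the Chevet–Gordon type (Gordon, 1985). The leave-one-out computation follows Silverstein and Bai (1995), and the reduction to a matrix of fixed size is standard (Paul, 2007). Additive compound matrices and the splitting of a matrix into cyclic diagonals are classical.

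Section 2 sets up the model and treats the bulk. Section 3 states the phase transition, Section 4 applies it to the test statistic of LYJ, and Section 5 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Bulk Phase: The Edge of the Gaussian Model

### 2.1 Model and Assumptions

An image has $h$ rows, divided into $\tau$ populations of sizes $h_1,\dots,h_\tau$. Row $j$ belongs to population $r(j)$. There are $n$ images, and $N=nh$. For $\rho_r\in[0,1]$, let $\mathbf R$ be the $h\times h$ block diagonal matrix with blocks $(1-\rho_r)\mathbf I_{h_r}+\rho_r\mathbf 1\mathbf 1^\top$.

As in Section 3 of LYJ, the data are real. Let $\mathbf X_j=(x_{jkt})\in\mathbb R^{p\times n}$, and set

$$
\mathbf G=\frac1N\sum_{j=1}^h\mathbf T_{r(j)}\mathbf X_j\mathbf X_j^\top\mathbf T_{r(j)}^\top,\qquad
\mathbf T_r=\mathbf U\operatorname{diag}(\sigma_1^{(r)},\dots,\sigma_p^{(r)})^{1/2}\mathbf V, \tag{2.1}
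$$

where $\mathbf U$ and $\mathbf V$ are deterministic orthogonal matrices. The choice $\mathbf V=\mathbf U^\top$ places the assumptions below on the original coordinates, and $\mathbf V=\mathbf I$ places them on the rotated ones. Constants $C$ do not depend on $n$.

**Assumption A.** The vectors $(x_{1kt},\dots,x_{hkt})$ are independent over the pairs $(k,t)$, with mean zero and covariance $\mathbf R$.

**Assumption B.** For some $c_\phi>0$, all entries satisfy $|x_{jkt}|\le N^{1/2-c_\phi}$ almost surely.

**Assumption C.** The numbers $h_r$, $\rho_r$ and $M$ are fixed, $p/n\to c\in(0,\infty)$, and $0\le\sigma_k^{(r)}\le C$. For $k>M$, $\sigma_k^{(r)}=d_k$ does not depend on $r$, and $\mathbf A_0=\operatorname{diag}(d_{M+1},\dots,d_p)\ne\mathbf 0$.

**Assumption D.** The empirical spectral distribution of $\mathbf A_0$ converges weakly to a law $H_0$, and $\|\mathbf A_0\|\to\max\operatorname{supp}H_0$.

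**Remark 1.** These conditions hold in the setting of LYJ. Assumption A follows from their Assumption 2 and the independence between populations. Their Assumption 5 gives Assumption B on the $M\ge1$ spiked coordinates, and the bound passes to all coordinates because their Assumption 1 makes the entries of each $\mathbf X_j$ identically distributed. Assumptions C and D spell out the generalized spiked model of Bai and Yao (2012), which they adopt. In particular, Assumption D says that the baseline has no spike above its bulk; see Remark 2.

### 2.2 The Deterministic Edge and the Gaussian Bulk

Let $b_1,\dots,b_h\ge0$ be the eigenvalues of $\mathbf R$, numbered so that $b_j$ comes from block $r(j)$. The self-consistent equations of the model are

$$
s_1=\frac1N\sum_{k>M}\frac{d_k}{-z(1+d_ks_2)},\qquad
s_2=\frac1h\sum_{j=1}^h\frac{b_j}{-z(1+b_js_1)}. \tag{2.2}
$$

Apart from textbook analysis and linear algebra, the proof of the phase transition quotes three facts. The first is the deterministic existence theorem for (2.2).

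**(F1)** (Hachem, Loubaton and Najim, 2007, Theorem 2.4 and Section 3.2.) For the solution of (2.2) that maps $\mathbb C^+$ into $\mathbb C^+\times\mathbb C^+$, there are probability measures $\mu_k,\nu_j$ on $[0,\infty)$ such that

$$
\frac1{-z\{1+d_ks_2(z)\}}=\int\frac{\mu_k(d\lambda)}{\lambda-z},\qquad
\frac1{-z\{1+b_js_1(z)\}}=\int\frac{\nu_j(d\lambda)}{\lambda-z}. \tag{2.3}
$$

**(F2)** (Sudakov–Fernique; Boucheron, Lugosi and Massart, 2013, Theorem 13.3.) If two continuous centered Gaussian processes on a compact set satisfy $\mathbb E(\xi_a-\xi_{a'})^2\le\mathbb E(\zeta_a-\zeta_{a'})^2$ for all $a,a'$, then $\mathbb E\max\xi\le\mathbb E\max\zeta$.

**(F3)** (Gaussian concentration; same book, Theorem 5.5.) An $L$-Lipschitz function $f$ of independent standard normal variables satisfies $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2L^2/2}$ for all real $\beta$.

Put $c_N=(p-M)/N$ and

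$$
F_N=\frac1{p-M}\sum_{k>M}\mu_k,\qquad \lambda_{+,N}=\sup\operatorname{supp}F_N,\qquad
\bar\nu=\frac1h\sum_j\nu_j,\qquad \mathfrak m_{\ell,N}=\int\lambda^\ell\,d\bar\nu .
$$

Then $F_N$ and $\lambda_{+,N}$ are the deterministic law and the bulk edge of LYJ. The first lemma shows that one fixed moment detects this edge, uniformly in $N$.

**Lemma 1 (Deterministic edge).** *Suppose Assumption C holds.*

*(a) All $\mu_k$ and $\nu_j$ are supported in $[0,\lambda_{+,N}]$, and $\lambda_{+,N}\le C$.*

*(b) Under Assumption D, for every $\varepsilon>0$ there is an integer $\ell$ such that $\mathfrak m_{\ell,N}^{1/\ell}\ge\lambda_{+,N}-\varepsilon$ for all large $N$.*

By part (a), identities (2.2) and (2.3) extend to all real $z$ outside $[0,\lambda_{+,N}]$.

Let $\mathbf B=\operatorname{diag}(b_1\mathbf I_n,\dots,b_h\mathbf I_n)$, and let $\boldsymbol\Pi_j$ be the projection onto its $j$th block. The Gaussian bulk is

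$$
\mathbf S=N^{-1}\mathbf B^{1/2}\mathbf Z_0^\top\mathbf A_0\mathbf Z_0\mathbf B^{1/2},
$$

where $\mathbf Z_0\in\mathbb R^{(p-M)\times N}$ has independent standard normal entries. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.

**Lemma 2 (Gaussian bulk).** *Suppose Assumption C holds, and fix $\varepsilon>0$.*

*(a) $\mathbb P(\|\mathbf S\|>\lambda_{+,N}+\varepsilon)\to0$.*

*(b) For each $j$ and each bounded sequence $x=x_N\ge\lambda_{+,N}+\varepsilon$,*

$$
\frac1n\operatorname{tr}\{\boldsymbol\Pi_j(x\mathbf I-\mathbf S)^{-1}\}=\int\frac{\nu_j(d\lambda)}{x-\lambda}+o_P(1).
$$

*(c) Under Assumption D, $\mathbb P\{\lambda_i(\mathbf S)<\lambda_{+,N}-\varepsilon\}\to0$ for each fixed $i$.*

## 3. Spiked Phase: Limits of the Leading Eigenvalues of G

Let $\mathbf G^{\rm g}$ denote (2.1) built from a Gaussian array satisfying Assumption A. The next theorem reduces the whole problem, including the spikes, to this matrix.

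**Theorem 1 (Gaussian replacement).** *Under Assumptions A–C, for each fixed $i$,*

$$
\lambda_i(\mathbf G)^{1/2}-\mathbb E\{\lambda_i(\mathbf G^{\rm g})^{1/2}\}\xrightarrow{a.s.}0 .
$$

For $m\le M$ and $x>\lambda_{+,N}$, the outlier function of LYJ, written in an eigenbasis of $\mathbf R$, is

$$
\psi_{m,N}(x)=\frac1h\sum_j\frac{\sigma_m^{(r(j))}b_j}{x\{1+b_js_1(x)\}}
=\frac1h\sum_j\sigma_m^{(r(j))}b_j\int\frac{\nu_j(d\lambda)}{x-\lambda}. \tag{3.1}
$$

Unless it vanishes identically, it is positive, continuous and strictly decreasing. It is also at most $C/(x-\lambda_{+,N})$. Hence $\psi_{m,N}(x)=1$ has a root $\theta_{m,N}>\lambda_{+,N}$ exactly when $\lim_{x\downarrow\lambda_{+,N}}\psi_{m,N}(x)>1$, and the root is unique and bounded in $N$. This proves the threshold criterion, Theorem 2 of LYJ.

Call such an index $m$ supercritical, and let $K\le M$ be the number of supercritical indices. List their roots, with repetitions, as $\vartheta_{1,N}\ge\dots\ge\vartheta_{K,N}$. Set $\vartheta_{i,N}=\lambda_{+,N}$ for $i>K$.

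**Theorem 2 (Phase transition).** *Under Assumptions A–D, for every fixed integer $\varpi\ge1$,*

$$
\max_{1\le i\le\varpi}|\lambda_i(\mathbf G)-\vartheta_{i,N}|\xrightarrow{a.s.}0 .
$$

This contains Theorem 3 of LYJ. Their rank set $\mathcal I_\ell$ consists of those $i\le K$ for which $\vartheta_{i,N}$ is the $\ell$th largest distinct root, so $\varpi=M$ gives their part (i). The indices $K<i\le\varpi$ give their part (ii).

**Remark 2.** Assumption D enters only in the lower bound for eigenvalues that approach the edge. It cannot be dropped there. Take $h=M=1$, $d_2=a>(1+\sqrt c)^2$ and $d_k=1$ for $k>2$. Expanding (2.3) at infinity shows that $\mu_2$ has mean $a$, so $\lambda_{+,N}\ge a$. Yet Theorem 2, applied to the same data with $M=2$, gives $\lambda_3(\mathbf G)\to(1+\sqrt c)^2$.

## 4. Consequence for Counting 2D-Principal Components

The test of LYJ removes the outliers from $\operatorname{tr}\mathbf G$. Since this trace is a sum over independent images, its fluctuations follow from the classical central limit theorem.

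**Corollary 1.** *Suppose Assumptions A–D hold, $\mathbb Ex_{jkt}^4\le C$, and $\operatorname{Var}(\operatorname{tr}\mathbf G)\to\varsigma^2>0$. Then $\operatorname{tr}\mathbf G-\mathbb E\operatorname{tr}\mathbf G\Rightarrow\mathcal N(0,\varsigma^2)$, and*

$$
\sum_{i>K}\lambda_i(\mathbf G)-\mathbb E\operatorname{tr}\mathbf G+\sum_{i\le K}\vartheta_{i,N}\Rightarrow\mathcal N(0,\varsigma^2).
$$

The centering $\mathbb E\operatorname{tr}\mathbf G=h^{-1}\sum_{r,k}h_r\sigma_k^{(r)}$ includes the population spikes, whose contribution is of order one. The first centering term in equation (4.20) of LYJ should therefore be taken to be this exact mean.

## 5. Conclusion

The dependence between image rows affects the first-order limits only through the covariance $\mathbf R$, and for Gaussian data a rotation removes it. This is why a short proof is possible. The method gives no optimal rates and no edge fluctuations, for which local laws remain the appropriate tool.

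## Supplementary Materials

### S1. Proof of Lemma 1

Multiply the first equation of (2.2) by $s_2$ and the second by $s_1$. By (2.3),

$$
-s_1s_2=c_N\int\frac{(F_N-\delta_0)(d\lambda)}{\lambda-z}=\int\frac{(\bar\nu-\delta_0)(d\lambda)}{\lambda-z}. \tag{S.1}
$$

Thus $\bar\nu=c_NF_N$ on $(0,\infty)$, which gives the claim about supports.

Put $u=-s_1$, $v=-s_2$, $w=1/z$ and $\alpha_{i,N}=N^{-1}\operatorname{tr}\mathbf A_0^i$. Near the origin, (2.2) reads

$$
u=w\sum_{i\ge1}\alpha_{i,N}v^{i-1},\qquad v=w\sum_{i\ge1}(h^{-1}\operatorname{tr}\mathbf R^i)\,u^{i-1}. \tag{S.2}
$$

By the implicit function theorem, this system has a unique small solution, analytic at $w=0$. It coincides with ours, because $s_1,s_2\to0$ as $z\to-\infty$. By (S.1), $\bar\nu$ therefore has compact support and $uv=\sum_{\ell\ge1}\mathfrak m_{\ell,N}w^{\ell+1}$.

Solving (S.2) recursively shows that $\mathfrak m_{\ell,N}$ is a polynomial in the $\alpha_{i,N}$, with nonnegative coefficients that do not depend on $N$. Replacing $\alpha_{i,N}$ by $\gamma^i\alpha_{i,N}$ changes the solution to $(u(\gamma w),v(\gamma w)/\gamma)$, and so multiplies $\mathfrak m_{\ell,N}$ by $\gamma^\ell$. Since $\mathfrak m_{\ell,N}^{1/\ell}\to\lambda_{+,N}$ as $\ell\to\infty$, we obtain

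$$
\alpha_{i,N}\le\gamma^i\alpha_{i,N'}\ \text{ for all }i
\quad\Longrightarrow\quad
\mathfrak m_{\ell,N}^{1/\ell}\le\gamma\,\mathfrak m_{\ell,N'}^{1/\ell}\ \text{ for all }\ell,\quad
\lambda_{+,N}\le\gamma\lambda_{+,N'}. \tag{S.3}
$$

For a fixed $N'$, the premise holds with $\gamma=C\|\mathbf A_0\|$, where $\mathbf A_0$ is the matrix at size $N$. Hence $\lambda_{+,N}\le C\|\mathbf A_0\|$. This proves (a), and also (b) when $H_0=\delta_0$.

Suppose $H_0\ne\delta_0$. The number $(\alpha_{i,N}/c_N)^{1/i}$ is the $L^i$ norm of the identity function under the spectral distribution of $\mathbf A_0$. By Assumption D, these norms converge to the $L^i(H_0)$ norms for every $i\in[1,\infty]$. They are monotone in $i$, and their limit is positive and continuous on $[1,\infty]$, so the convergence is uniform in $i$.

Given $\gamma>1$, the premise of (S.3) therefore holds for all $N,N'\ge N_0$, for some $N_0$. Choose $\ell$ with $\lambda_{+,N_0}\le\gamma\,\mathfrak m_{\ell,N_0}^{1/\ell}$. For $N\ge N_0$,

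$$
\lambda_{+,N}\le\gamma\lambda_{+,N_0}\le\gamma^2\mathfrak m_{\ell,N_0}^{1/\ell}\le\gamma^3\mathfrak m_{\ell,N}^{1/\ell}.
$$

Taking $\gamma$ close to one proves (b). ∎

### S2. Proof of Lemma 2

*Part (a).* Let $x=\lambda_{+,N}+\varepsilon/2$, $u=-s_1(x)>0$ and $v=-s_2(x)>0$. By (2.3), all the numbers $(1-d_kv)^{-1}$ and $(1-b_ju)^{-1}$ lie in $[1,2x/\varepsilon]$.

We have $(N\|\mathbf S\|)^{1/2}=\max\mathbf a^\top\mathbf Z_0\mathbf b$, where $\mathbf a=\mathbf A_0^{1/2}\mathbf a_0$, $\mathbf b=\mathbf B^{1/2}\mathbf b_0$, and $\mathbf a_0,\mathbf b_0$ range over unit vectors. Compare this process with

$$
\zeta_{\mathbf a,\mathbf b}=|\mathbf b|\,\mathbf g_1^\top\mathbf a+|\mathbf a|\,\mathbf g_2^\top\mathbf b,
$$

where $\mathbf g_1,\mathbf g_2$ are independent standard Gaussian vectors. The mean squared increment of $\zeta$ exceeds that of $\mathbf a^\top\mathbf Z_0\mathbf b$ by

$$
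(|\mathbf a||\mathbf b|-|\mathbf a'||\mathbf b'|)^2+2(|\mathbf a||\mathbf a'|-\mathbf a^\top\mathbf a')(|\mathbf b||\mathbf b'|-\mathbf b^\top\mathbf b')\ge0,
$$

so (F2) applies. Define $\chi_1,\chi_2\ge0$ by

$$
\chi_1^2=N^{-1}\mathbf g_1^\top\mathbf A_0(\mathbf I-v\mathbf A_0)^{-1}\mathbf g_1,\qquad
\chi_2^2=N^{-1}\mathbf g_2^\top\mathbf B(\mathbf I-u\mathbf B)^{-1}\mathbf g_2 .
$$

Equations (2.2) say exactly that $\mathbb E\chi_1^2=xu$ and $\mathbb E\chi_2^2=xv$. Both squares have variance $O(N^{-1})$. Thus $\eta=|\chi_1-\sqrt{xu}|+|\chi_2-\sqrt{xv}|$ satisfies $\mathbb E\eta=O(N^{-1/4})$.

The Cauchy–Schwarz inequality, with weights $\mathbf I-v\mathbf A_0$ and $\mathbf I-u\mathbf B$, gives

$$
\begin{aligned}
N^{-1/2}\zeta_{\mathbf a,\mathbf b}
&\le\chi_1|\mathbf b|\sqrt{1-v|\mathbf a|^2}+\chi_2|\mathbf a|\sqrt{1-u|\mathbf b|^2}\\
&\le\sqrt x\,\Big\{\sqrt{u|\mathbf b|^2}\sqrt{1-v|\mathbf a|^2}+\sqrt{1-u|\mathbf b|^2}\sqrt{v|\mathbf a|^2}\Big\}+C\eta .
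\end{aligned}
$$

The expression in braces is the inner product of two unit vectors in $\mathbb R^2$, so it is at most one. Therefore $\mathbb E\|\mathbf S\|^{1/2}\le\sqrt x+o(1)$. Since $\|\mathbf S\|^{1/2}$ is $CN^{-1/2}$-Lipschitz in $\mathbf Z_0$, (F3) proves (a).

*Part (b).* Write $\mathbf S=\sum_{k>M}d_k\mathbf w_k\mathbf w_k^\top$ with independent $\mathbf w_k\sim\mathcal N(\mathbf 0,\mathbf B/N)$. Fix $y>0$, let $\mathbf Q=(\mathbf S+y\mathbf I)^{-1}$, and let $\mathbf Q_k$ be the same resolvent with the $k$th summand omitted. Define the nonnegative bounded quantities

$$
q_j=\frac1n\operatorname{tr}(\mathbf Q\boldsymbol\Pi_j),\qquad
\hat s_2=\frac1h\sum_jb_jq_j,\qquad
\hat s_1=\frac1N\sum_{k>M}\frac{d_k}{y(1+d_k\hat s_2)} .
$$

Write $\approx$ for equality up to an error of $L^2$ norm $O(N^{-1/2})$, uniformly in $k$.

Given $\mathbf Q_k$, the form $\mathbf w_k^\top\mathbf Q_k\boldsymbol\Pi_j\mathbf w_k$ has mean $N^{-1}b_j\operatorname{tr}(\mathbf Q_k\boldsymbol\Pi_j)$ and variance $O(N^{-1})$. Moreover, $\mathbf Q_k-\mathbf Q$ has rank at most one and norm at most $1/y$. Hence $\mathbf w_k^\top\mathbf Q_k\boldsymbol\Pi_j\mathbf w_k\approx b_jq_j/h$, and summing over $j$ gives $\mathbf w_k^\top\mathbf Q_k\mathbf w_k\approx\hat s_2$. By the Sherman–Morrison formula,

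$$
1-yq_j=\frac1n\operatorname{tr}(\mathbf S\mathbf Q\boldsymbol\Pi_j)
=\frac1n\sum_{k>M}\frac{d_k\mathbf w_k^\top\mathbf Q_k\boldsymbol\Pi_j\mathbf w_k}{1+d_k\mathbf w_k^\top\mathbf Q_k\mathbf w_k}
\approx y\,b_jq_j\hat s_1,
$$

where we used that all denominators are at least one.

Thus $q_j\approx\{y(1+b_j\hat s_1)\}^{-1}$, and $(\hat s_1,\hat s_2)$ solves (2.2) at $z=-y$ up to $\approx$. The right side of that system is $C/y$-Lipschitz on $[0,\infty)^2$, so it is a contraction for all $y$ above a constant $y_0$. For such $y$ we obtain $\hat s_1\approx s_1(-y)$. By (2.3),

$$
\frac1n\operatorname{tr}\{\boldsymbol\Pi_jf(\mathbf S)\}-\int f\,d\nu_j\to0\quad\text{in }L^2 \tag{S.4}
$$

for $f(\lambda)=(\lambda+y)^{-1}$ with $y>y_0$.

These functions span a dense subspace of $C_0[0,\infty)$, because a finite signed measure annihilating them has zero Stieltjes transform. Both terms in (S.4) are integrals against probability measures. Hence (S.4) holds for every $f\in C_0[0,\infty)$, uniformly over compact families. Take $f(\lambda)=1/\max(|x-\lambda|,\varepsilon/2)$ and use part (a) to obtain (b).

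*Part (c).* Choose $\ell$ from Lemma 1(b) with $\varepsilon/2$. Apply (S.4) to a function equal to $\lambda^\ell$ on $[0,\sup_N\lambda_{+,N}+1]$, and average over $j$. By part (a),

$$
\mathfrak m_{\ell,N}+o_P(1)=N^{-1}\operatorname{tr}\mathbf S^\ell\le\lambda_i(\mathbf S)^\ell+iN^{-1}\|\mathbf S\|^\ell=\lambda_i(\mathbf S)^\ell+o_P(1).
$$

This proves (c). ∎

### S3. Proof of Theorem 1

We first expand the trace exponential and its reciprocal. They will control the upper and the lower tail, respectively.

**Lemma 3.** *Let $\Phi(\mathbf H)=(\operatorname{tr}e^{\mathbf H})^{\pm1}$, with either sign. For every real symmetric $\mathbf H$ there is a polynomial $P_{\mathbf H}$ of degree at most two such that, for all real symmetric $\boldsymbol\Delta$,*

$$
\left|\frac{\Phi(\mathbf H+\boldsymbol\Delta)}{\Phi(\mathbf H)}-P_{\mathbf H}(\boldsymbol\Delta)\right|
\le4\|\boldsymbol\Delta\|e^{4\|\boldsymbol\Delta\|}\,\frac{\operatorname{tr}(e^{\mathbf H}\boldsymbol\Delta^2)}{\operatorname{tr}e^{\mathbf H}}. \tag{S.5}
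$$

*Proof.* Shift $\mathbf H$ by a scalar so that $\operatorname{tr}e^{\mathbf H}=1$. Put $\delta=\|\boldsymbol\Delta\|$ and $\omega=\operatorname{tr}(e^{\mathbf H}\boldsymbol\Delta^2)\le\delta^2$. Iterating Duhamel's formula gives $\operatorname{tr}e^{\mathbf H+\boldsymbol\Delta}=1+J$ with $J=\sum_{k\ge1}J_k$. Here $J_k$ is homogeneous of degree $k$ in $\boldsymbol\Delta$, and $k!J_k$ is a weighted average of

$$
f(\mathbf t)=\operatorname{tr}(e^{t_1\mathbf H}\boldsymbol\Delta\cdots e^{t_k\mathbf H}\boldsymbol\Delta)
$$

over the simplex $t_l\ge0$, $\sum t_l=1$.

Let $k\ge2$. By Hadamard's three-lines theorem, $\sup_{\mathbf y\in\mathbb R^k}|f(\mathbf t+\mathrm i\mathbf y)|$ is log-convex in $\mathbf t$, so it is largest at a vertex of the simplex. At a vertex, cyclicity puts $f$ in the form

$$
\operatorname{tr}\{\mathbf O_1(e^{\mathbf H/2}\boldsymbol\Delta)\mathbf O_2\boldsymbol\Delta\cdots\mathbf O_k(\boldsymbol\Delta e^{\mathbf H/2})\}
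$$

with unitary $\mathbf O_l$. The two factors in parentheses have Frobenius norm $\sqrt\omega$, so $|J_k|\le\delta^{k-2}\omega/k!$. Also $|J_1|\le\sqrt\omega$ by Cauchy–Schwarz. Consequently,

$$
|J|\le e^\delta\sqrt\omega,\qquad|J-J_1|\le e^\delta\omega,\qquad|J-J_1-J_2|\le\delta e^\delta\omega .
$$

For the positive sign take $P_{\mathbf H}=1+J_1+J_2$. For the negative sign take $P_{\mathbf H}=1-J_1-J_2+J_1^2$, and use

$$
\frac1{1+J}=1-J+J^2-\frac{J^3}{1+J},\qquad 1+J\ge e^{-\delta}.
$$

The error is then at most $\delta\omega(e^\delta+2e^{2\delta}+e^{4\delta})$. ∎

*Step 1: Reduction to a largest eigenvalue.* For an array $X=(\mathbf X_1,\dots,\mathbf X_h)$, set

$$
\mathbf W=N^{-1/2}(\mathbf T_{r(1)}\mathbf X_1,\dots,\mathbf T_{r(h)}\mathbf X_h),\qquad
\mathbf D=\begin{pmatrix}\mathbf 0&\mathbf W\\\mathbf W^\top&\mathbf 0\end{pmatrix}.
$$

Then $\mathbf G=\mathbf W\mathbf W^\top$. For $i\le\min(p,N)$, the sum of the $i$ largest eigenvalues of $\mathbf D$ is $\kappa(X)=\sum_{l\le i}\lambda_l(\mathbf G)^{1/2}$.

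Put $\beta=\log^2N$. Let $\mathcal H(X)$ be the restriction of

$$
\beta\sum_{l=1}^i\mathbf I^{\otimes(l-1)}\otimes\mathbf D\otimes\mathbf I^{\otimes(i-l)}
$$

to the invariant subspace of antisymmetric tensors. The map $\mathcal H$ is linear. The eigenvalues of $\mathcal H(X)$ are $\beta$ times the sums of $i$ eigenvalues of $\mathbf D$ with distinct indices. Hence

$$
e^{\beta\kappa(X)}\le\operatorname{tr}e^{\mathcal H(X)}\le(p+N)^ie^{\beta\kappa(X)}. \tag{S.6}
$$

*Step 2: Cyclic diagonals.* Let $n_*=\max(p,n)$. For $1\le s\le n_*$, let $X^s$ keep the entries $x_{jkt}$ with $k-t\equiv s\pmod{n_*}$ and set the others to zero. The arrays $X^s$ are independent and sum to $X$.

Each $\mathbf X_j^s$ has at most one nonzero entry in every row and column. Its norm is therefore its largest absolute entry, and both $\mathbb E\mathbf X_j^s\mathbf X_j^{s\top}$ and $\mathbb E\mathbf X_j^{s\top}\mathbf X_j^s$ are at most $\mathbf I$. Before restriction, $\boldsymbol\Delta=\mathcal H(X^s)$ is a sum of $ih$ symmetric terms, one for each tensor position and each $j$. Using $\|\mathbf T_r\|\le C$ and the inequality $(\sum_{l\le L}\mathbf E_l)^2\preceq L\sum_l\mathbf E_l^2$ for symmetric matrices, we get

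$$
\|\boldsymbol\Delta\|\le C\beta N^{-1/2}\max_{j,k,t}|x_{jkt}|,\qquad
\mathbb E\boldsymbol\Delta^2\preceq C\beta^2N^{-1}\mathbf I. \tag{S.7}
$$

By Assumption B, the right side of (S.5) has expectation $O(\beta^3N^{-1-c_\phi})$, uniformly in $\mathbf H$.

Let $Z$ be an independent Gaussian array satisfying Assumption A, and put $\boldsymbol\Delta'=\mathcal H(Z^s)$. For $\boldsymbol\Delta'$, the first bound in (S.7) involves the maximum of $O(N^2)$ standard normal variables. The right side of (S.5) then has expectation at most

$$
4\,\mathbb E\big(\|\boldsymbol\Delta'\|^3e^{4\|\boldsymbol\Delta'\|}\big)=O\{\beta^3(N^{-1}\log N)^{3/2}\}.
$$

Both expected remainders are $o(1/N)$.

*Step 3: Replacement.* The entries of $\boldsymbol\Delta$ and $\boldsymbol\Delta'$ have the same means and covariances, so $\mathbb EP_{\mathbf H}(\boldsymbol\Delta)=\mathbb EP_{\mathbf H}(\boldsymbol\Delta')$. For large $N$ we also have

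$$
\mathbb E\Phi(\mathbf H+\boldsymbol\Delta')\ge\Phi(\mathbf H)\,\mathbb Ee^{-\|\boldsymbol\Delta'\|}\ge\Phi(\mathbf H)/2 .
$$

Lemma 3 now gives, uniformly in $s$ and in deterministic $\mathbf H$,

$$
\mathbb E\Phi(\mathbf H+\boldsymbol\Delta)\le\{1+o(1/N)\}\,\mathbb E\Phi(\mathbf H+\boldsymbol\Delta').
$$

Replace the $n_*=O(N)$ diagonals one at a time, conditioning each time on all the others. For both signs and all large $N$,

$$
\mathbb E\Phi(\mathcal H(X))\le2\,\mathbb E\Phi(\mathcal H(Z)).
$$

The variable $\kappa(Z)$ is a $CN^{-1/2}$-Lipschitz function of independent standard normal variables. By (S.6) and (F3),

$$
\mathbb Ee^{\pm\beta\{\kappa(X)-\mathbb E\kappa(Z)\}}\le2(p+N)^ie^{C\beta^2/N}\le CN^i .
$$

Markov's inequality gives

$$
\mathbb P\{|\kappa(X)-\mathbb E\kappa(Z)|>\varepsilon\}\le CN^ie^{-\varepsilon\log^2N},
$$

which is summable. Thus $\kappa(X)-\mathbb E\kappa(Z)\to0$ almost surely. Subtracting the same statement for $i-1$ proves the theorem. ∎

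### S4. Proof of Theorem 2

It suffices to show, for each fixed $i$, that

$$
\lambda_i(\mathbf G^{\rm g})-\vartheta_{i,N}\to0\quad\text{in probability}. \tag{S.8}
$$

Indeed, by (F3), $\lambda_i(\mathbf G^{\rm g})^{1/2}$ differs from its mean by $o_P(1)$. So (S.8) shows that this mean is $\vartheta_{i,N}^{1/2}+o(1)$. Theorem 1 and the boundedness of $\vartheta_{i,N}$ then give the result.

Let $\boldsymbol\Gamma_k=\sum_j\sigma_k^{(r(j))}\boldsymbol\Pi_j$. For Gaussian data, rotation invariance removes $\mathbf V$. The rows of $\mathbf U^\top\mathbf W$ are then independent, and row $k$ has covariance $\boldsymbol\Gamma_k(\mathbf R\otimes\mathbf I_n)/N$. Diagonalizing $\mathbf R$ block by block leaves each $\boldsymbol\Gamma_k$ unchanged. The nonzero eigenvalues of $\mathbf G^{\rm g}$ are therefore distributed as those of

$$
\mathbf S+\mathbf Y^\top\mathbf Y,
$$

where $\mathbf Y\in\mathbb R^{M\times N}$ is independent of $\mathbf S$ and has independent rows $\mathcal N(\mathbf 0,\boldsymbol\Gamma_m\mathbf B/N)$.

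For $x>\|\mathbf S\|$, put $\boldsymbol\Psi(x)=\mathbf Y(x\mathbf I-\mathbf S)^{-1}\mathbf Y^\top$. Multiply $\mathbf S+\mathbf Y^\top\mathbf Y-x\mathbf I$ on both sides by $(x\mathbf I-\mathbf S)^{-1/2}$. Sylvester's law of inertia gives

$$
\#\{l:\lambda_l(\mathbf S+\mathbf Y^\top\mathbf Y)>x\}=\#\{l:\lambda_l(\boldsymbol\Psi(x))>1\}. \tag{S.9}
$$

Fix $\varepsilon>0$ and a bounded sequence $x\ge\lambda_{+,N}+\varepsilon$. By Lemma 2(a), $\|\mathbf S\|\le x-\varepsilon/2$ with probability tending to one. On this event, given $\mathbf S$, each entry of $\boldsymbol\Psi(x)$ has variance $O(N^{-1})$. The conditional mean is diagonal, with entries $N^{-1}\operatorname{tr}\{\boldsymbol\Gamma_m\mathbf B(x\mathbf I-\mathbf S)^{-1}\}$. Since $M$ is fixed, Lemma 2(b) and (3.1) yield

$$
\big\|\boldsymbol\Psi(x)-\operatorname{diag}\{\psi_{1,N}(x),\dots,\psi_{M,N}(x)\}\big\|=o_P(1). \tag{S.10}
$$

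Set $\theta_{m,N}=\lambda_{+,N}$ when $m$ is not supercritical. By (3.1), $x\psi_{m,N}(x)$ is nonincreasing. Therefore

$$
\psi_{m,N}(x)\le\frac{\theta_{m,N}}x\ \text{ for }x>\theta_{m,N},\qquad
\psi_{m,N}(x)\ge\frac{\theta_{m,N}}x\ \text{ for }\lambda_{+,N}<x<\theta_{m,N}.
$$

*Upper bound.* Take $x=\vartheta_{i,N}+\varepsilon$. All but at most $i-1$ indices have $\theta_{m,N}\le\vartheta_{i,N}$, and hence $\psi_{m,N}(x)\le1-\varepsilon/x$. By (S.9), (S.10) and Weyl's inequality, $\lambda_i(\mathbf G^{\rm g})\le x$ with probability tending to one.

*Lower bound.* For those $N$ with $\vartheta_{i,N}\ge\lambda_{+,N}+2\varepsilon$, take $x=\vartheta_{i,N}-\varepsilon$. At least $i$ indices have $\psi_{m,N}(x)\ge1+\varepsilon/x$, so $\lambda_i(\mathbf G^{\rm g})>x$ with probability tending to one. For the remaining $N$, Lemma 2(c) gives, with probability tending to one,

$$
\lambda_i(\mathbf S+\mathbf Y^\top\mathbf Y)\ge\lambda_i(\mathbf S)\ge\lambda_{+,N}-\varepsilon\ge\vartheta_{i,N}-3\varepsilon .
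$$

As $\varepsilon$ is arbitrary, (S.8) follows. ∎

### S5. Proof of Corollary 1

Let $\mathbf x_{jt}$ be the $t$th column of $\mathbf X_j$, and put $\mathbf C_j=\mathbf T_{r(j)}^\top\mathbf T_{r(j)}$. Then $\operatorname{tr}\mathbf G-\mathbb E\operatorname{tr}\mathbf G=\sum_{t=1}^n\xi_t$, with independent summands

$$
\xi_t=N^{-1}\sum_j(\mathbf x_{jt}^\top\mathbf C_j\mathbf x_{jt}-\operatorname{tr}\mathbf C_j).
$$

For a vector $\mathbf x$ with independent standardized entries and a symmetric matrix $\mathbf C$, Lemma B.26 of Bai and Silverstein (2010) gives

$$
\mathbb E|\mathbf x^\top\mathbf C\mathbf x-\operatorname{tr}\mathbf C|^4\le C\big\{(\max_k\mathbb Ex_k^4\cdot\operatorname{tr}\mathbf C^2)^2+\max_k\mathbb Ex_k^8\cdot\operatorname{tr}\mathbf C^4\big\}.
$$

Assumption B and the fourth-moment bound imply $\mathbb Ex_{jkt}^8\le CN^{2-4c_\phi}$. Thus $\sum_t\mathbb E\xi_t^4=O(N^{-1}+N^{-4c_\phi})$, and Lyapunov's theorem proves the first assertion. The second follows from Theorem 2 and Slutsky's lemma, since $K\le M$. ∎

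## References

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer.

Bai, Z. and J. Yao (2012). On sample eigenvalues in a generalized spiked population model. *Journal of Multivariate Analysis 106*, 167–177.

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability 33*, 1643–1697.

Bandeira, A. S., G. Cipolloni, D. Schröder, and R. van Handel (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis 34*, 1734–1838.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *The Annals of Probability 34*, 2061–2076.

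Collins, B. and Y. Yamagishi (2026). A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

Ding, X. and F. Yang (2021). Spiked separable covariance matrices and principal components. *The Annals of Statistics 49*, 1113–1138.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics 50*, 265–289.

Hachem, W., P. Loubaton, and J. Najim (2007). Deterministic equivalents for certain functionals of large random matrices. *The Annals of Applied Probability 17*, 875–930.

Liu, S., L. Yang, and D. Jiang (2026). Phase transition of the image covariance matrix and inference for 2D-principal components. *Statistica Sinica*, accepted. doi:10.5705/ss.202026.0076.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica 17*, 1617–1642.

Silverstein, J. W. and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis 54*, 175–192.

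Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

Wang, Z. and B. Qin (2026). Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.
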